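\documentclass[a4paper,preprint,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Boolean networks with memory - order without magnetization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Random Boolean networks whose gates also read their own state are studied for independent, identically distributed initial spins, with the limit of infinite size taken before that of long times. Their exact dynamics involves all multi-time single-site correlations, and we ask whether these are ever order parameters in their own right. For gate error probability $3/8\le p\le1/2$ they are not: for any connectivity and any distribution of gates, the late-time magnetization determines their late-time values. At low noise they can be. For every $J$ we construct a distribution of gates, of very large connectivity, such that at all sufficiently small $p>0$ the magnetization always decays exponentially, yet $J$ initial magnetizations lead to autocorrelation functions that stay apart forever. This is impossible without memory and is missed by the annealed approximation.
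\end{abstract}

\maketitle

Kauffman proposed that the different cell types of an organism are different long-time behaviors of one regulatory network~\cite{Kauffman}. In his model each of $N$ binary genes is updated by a Boolean function of $k$ randomly chosen genes, with the functions and the connections drawn once and then kept fixed. Real genes are noisy, so one would like to know which macroscopic quantities can keep a record of the initial state when every gate makes errors.

The usual answer is the network activity, or magnetization, $m(t)$. It obeys a closed equation in the \emph{annealed approximation}~\cite{Derrida}, where the disorder is redrawn at each step. Mozeika and Saad~\cite{MS,MSlong} solved the quenched dynamics for $N\to\infty$ and recovered the same equation. They observed that $m(t)$ drives the multi-time correlations, and bounded the noise that magnetic order can tolerate.

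They also treated gates with \emph{memory}, which read their own previous state, as in a model of the yeast cell cycle~\cite{Li}. Here the annealed approximation fails~\cite{RTN}, and the exact equations couple $m(t)$ to a number of correlations that is exponential in $t$. Later work has handled self-interactions within a one-time approximation, and has found multiple attractors when links are partly bidirectional~\cite{Hurry}. Trajectory equations have also been derived for continuous variables~\cite{Metz}. To our knowledge it has not been asked whether the additional correlations merely complicate the calculation of $m(t)$, or can distinguish phases that $m(t)$ does not. Quiescent and chaotic states do coexist in some random neural networks~\cite{Kusmierz,Pazo}, but these states already differ in the distribution of a single unit at a single time.

In this Letter, we answer this question. We speak of \emph{hidden order} when two initial conditions lead to asymptotically equal magnetizations but not to asymptotically equal correlations. We first confirm that it cannot occur in noisy networks without memory. We then exclude it for all networks with memory above a noise level that is \emph{independent of $k$}. Magnetic order has no such bound. Finally, and this is the main result, we construct networks that have hidden order at small positive noise, with as many paramagnetic phases as we wish.

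We consider the parallel dynamics
\begin{equation}
S_i(t+1)=\zeta_i(t+1)\,\alpha_i\big(S_i(t);S_{i_1}(t),\ldots,S_{i_k}(t)\big),
\label{model}
\end{equation}
where $S_i(t)\in\{-1,1\}$. The indices $i_1,\ldots,i_k$ are independent and uniform, and the Boolean functions $\alpha_i$ are drawn independently from a given distribution. The noise variables $\zeta_i(t)$ are independent signs, equal to $-1$ with probability $p\in(0,1/2]$. We write $\theta=\tanh\beta=1-2p$. The initial spins have mean $m(0)$ and are independent of each other and of the disorder.

For fixed $t$, the sites within $t$ steps upstream of a given site form a tree with probability $1-O(1/N)$. The disorder-averaged law of a single-site trajectory therefore converges to that of the process
\begin{equation}
S(t+1)=\zeta(t+1)\,\alpha\big(S(t);X(t)\big),\qquad X=(X_1,\ldots,X_k).
\label{single}
\end{equation}
Here each trajectory $X_j$ has the same law as $S$, and $X_1,\ldots,X_k$, $\alpha$, $\zeta$ and $S(0)$ are independent. This is the saddle-point equation of~\cite{MS} for one copy of the system. It determines the law up to time $t+1$ from the law up to time $t$, so there is one solution for each $m(0)$. All our results concern (\ref{single}). The observables are
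\begin{equation}
m(t)=\langle S(t)\rangle,\qquad
C_B=\Big\langle\prod_{t\in B}S(t)\Big\rangle,\qquad
\nu(s,t)=\Pr[S(s)\ne S(t)]=\frac{1-\langle S(s)S(t)\rangle}{2},
\end{equation}
where $B$ is a finite set of times and the average is over all sources of randomness. For two solutions with the same distribution of gates and the same noise, we define
\begin{equation}
\Delta(T)=\sup_{B\subset[T,\infty)}|C_B-C'_B|,\qquad
\Delta(\infty)=\lim_{T\to\infty}\Delta(T).
\end{equation}
Hidden order means that $m(t)-m'(t)\to0$ while $\Delta(\infty)>0$.

Our first statement serves as a baseline. It makes precise the observation of~\cite{MS}.

\emph{(I) If the gates do not read their own state, there is no hidden order at any $p\in(0,1/2]$.}

The proof is a variance version of signal decay in noisy formulas~\cite{ES}. Realize (\ref{single}) on the infinite $k$-ary tree, and let $M(t)$ be the mean of a spin given all the gates. The root spin $S(t)$ depends on the initial spins at depth $t$ and on the noise at depth $h$ and time $t-h$. Its values at different times are thus independent given the gates, and $C_B=\langle\prod_{t\in B}M(t)\rangle$. Also $M(t+1)=\theta\alpha(M_1(t),\ldots,M_k(t))$, with $\alpha$ extended multilinearly.

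Suppose that $M_1,\ldots,M_k$ are independent and $\mathrm{Var}\,M_j\le r(1-\langle M_j\rangle^2)$ with $r\le1$. Expand a fixed $\alpha$ in the orthonormal product basis for independent spins with means $\langle M_j\rangle$~\cite{ODonnell}. Parseval's identity gives $\mathrm{Var}\,\alpha(M)\le r(1-\langle\alpha(M)\rangle^2)$, so $\theta\alpha(M)$ satisfies the same hypothesis with $\theta^2r$ in place of $r$.

Now condition only on the gates at depths less than $n\le t$, and start from $r=1$ at depth $n$. The root value $M(t)$ has conditional variance at most $\theta^{2n}$. Its conditional mean is a multilinear function of $k^n$ variables, bounded by one, with all variables set to $m(t-n)$. Using the same gates for both solutions, we obtain
\[
\langle|M(t)-M'(t)|\rangle\le2\theta^n+k^n|m(t-n)-m'(t-n)|.
\]
If $m-m'\to0$, the left side tends to zero, since $n$ is arbitrary. As $|M(t)|,|M'(t)|\le\theta$ for $t\ge1$, we have $|C_B-C_B'|\le|B|\theta^{|B|-1}\max_{t\in B}\langle|M(t)-M'(t)|\rangle$ for $B\subset[1,\infty)$. The prefactor is bounded, which proves (I).

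With memory, different times are no longer independent given the gates. The conclusion nevertheless survives at high noise.

\emph{(II) If $\tanh\beta\le1/4$, that is $p\ge3/8$, then for every $k$ and every distribution of gates any two solutions satisfy}
\begin{equation}
\Delta(\infty)\le k\limsup_{t\to\infty}|m(t)-m'(t)|.
\label{slaved}
\end{equation}
\emph{In particular, there is no hidden order.}

This regime can contain several phases. For odd $k$, majority gates are ferromagnetic when $\tanh\beta$ exceeds a threshold $b(k)\sim\sqrt{\pi/2k}$~\cite{MS,MSlong}, which is below $1/4$ for large $k$. The content of (II) is that the magnetization tells all such phases apart.

To prove (II) we first bound the response of a gate to the correlations of its inputs. Let $t_1,\ldots,t_n\ge T\ge1$ be distinct times and let $f_1,\ldots,f_n:\{-1,1\}^k\to[-1,1]$. We claim that
\begin{equation}
\Big|\Big\langle\prod_rf_r(X(t_r))\Big\rangle-\Big\langle\prod_rf_r(X'(t_r))\Big\rangle\Big|
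\le nk\sup_{t\ge T}|m(t)-m'(t)|+\frac43\binom n2\Delta(T).
\label{response}
\end{equation}
The absence of $k$ from the last term comes from the tensorization of correlation bounds, an idea due to Witsenhausen~\cite{Wits} and developed by Mossel~\cite{Mossel}.

Draw each input independently from the primed solution with probability $\lambda$, and from the unprimed one otherwise. Write $f=E_jf+X_jD_jf$, where $E_jf$ and $D_jf$ do not depend on $X_j$ and $|E_jf|+|D_jf|\le1$. Then
\begin{equation}
\frac{d}{d\lambda}\Big\langle\prod_rf_r\Big\rangle_\lambda
=\sum_{j=1}^k\ \sum_{\emptyset\ne A\subset\{1,\ldots,n\}}(C'_{t_A}-C_{t_A})
\Big\langle\prod_{r\in A}D_jf_r\prod_{r\notin A}E_jf_r\Big\rangle_\lambda,
\label{deriv}
\end{equation}
where $t_A=\{t_r:r\in A\}$ and the $r$th factor is evaluated at $X(t_r)$. The terms with $|A|=1$ give the first term in (\ref{response}). Group the other terms by the two smallest elements $q<r$ of $A$. For each input, condition on the solution it was drawn from, on its gate, on the trajectories of its own inputs, and on its values at all times except $t_q$ and $t_r$.

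Given its gate and its inputs, a trajectory is an Ising chain, since a transition has weight $\rme^{\beta S(t+1)\alpha(S(t);X(t))}/2\cosh\beta$. Under our conditioning the $k$ pairs $(X_j(t_q),X_j(t_r))$ are therefore independent two-spin systems. In each of them the coupling has modulus at most $\beta$, and the total field on either spin, given the other, has modulus at most $2\beta$. The two standard deviations $d_j,\tilde d_j$ are thus at least $1/\cosh2\beta\ge15/17$. The regression slope of either spin on the other has modulus at most $\max_h[\tanh(h+\beta)-\tanh(h-\beta)]/2=\theta$. The correlation coefficient $\rho_j$, whose square is the product of these slopes, satisfies $|\rho_j|\le\theta$.

Expand $f_q$ and $f_r$ in products of the standardized spins, with coefficients $\hat f_q(Z)$ and $\hat f_r(Z)$ for $Z\subset\{1,\ldots,k\}$. The conditional averages obey
\begin{align*}
\sum_j\big|\langle D_jf_q\,D_jf_r\rangle_{\rm cond}\big|
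&=\sum_j\frac1{d_j\tilde d_j}\Big|\sum_{Z\ni j}\hat f_q(Z)\hat f_r(Z)\prod_{i\in Z\setminus\{j\}}\rho_i\Big|\\
&\le\Big(\frac{17}{15}\Big)^2\sum_{Z\ne\emptyset}|Z|\theta^{|Z|-1}|\hat f_q(Z)\hat f_r(Z)|\le\frac43,
\end{align*}
by $|Z|\theta^{|Z|-1}\le1$ and the Cauchy-Schwarz inequality. The remaining factors in (\ref{deriv}) are fixed by the conditioning. The modulus of their product, summed over the remaining elements of $A$, is at most $\prod_{s\ne q,r}(|E_jf_s|+|D_jf_s|)\le1$. Each pair $q<r$ thus contributes at most $\frac43\Delta(T)$, and integration over $\lambda$ gives (\ref{response}).

Secondly, write $\alpha(S;X)=\alpha^0(X)+\alpha^1(X)S$, with $|\alpha^0|,|\alpha^1|\le1$. In $\prod_{t\in B}S(t)$ take the latest spin and average over its noise. This replaces $S(t)$ by $\theta\alpha^0(X(t-1))+\theta\alpha^1(X(t-1))S(t-1)$. Use $S^2=1$ and repeat in each of the two terms, stopping when no spin is left or when $n_0$ steps have been made. The terms are the leaves of a binary tree, so the sum of $2^{-n}$ over their depths $n$ is one.

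Terms that still contain a spin total at most $(2\theta)^{n_0}\le2^{-n_0}$ for each solution. Every other term is $\theta^n\le2^{-n}2^{-n}$ times a product as in (\ref{response}), with all times at least $\min B-n_0$. Since $n2^{-n}\le1/2$ and $\binom n22^{-n}\le3/8$, for $T>n_0$ we get
\[
\Delta(T)\le2^{1-n_0}+\frac k2\sup_{t\ge T-n_0}|m(t)-m'(t)|+\frac12\Delta(T-n_0).
\]
Letting $T\to\infty$ and then $n_0\to\infty$ proves (\ref{slaved}).

We now turn to low noise, where the situation changes completely.

\emph{(III) For every $J\ge2$ and $\gamma\in(0,1)$ there are a connectivity $k$, a distribution of gates, a noise level $p_0>0$, initial magnetizations $m_1,\ldots,m_J$ and times $\tau_1,\ldots,\tau_J$, with $\tau_j\le\gamma\tau_{j+1}$, such that the following holds for all $0<p\le p_0$. Every solution has $|m(t)|\le(1-2p)^t$, while the solution started from $m_j$ satisfies}
\begin{equation}
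\frac1{50J}\min\Big\{\frac{t-s}{\tau_j},1\Big\}\le\nu(s,t)\le\gamma+3\,\frac{t-s}{\tau_j}
\qquad\text{for all }0\le s<t.
\label{main}
\end{equation}
\emph{For each $j$, equation (\ref{single}) also has a stationary solution on $t\in\mathbb Z$ that is invariant under $S\to-S$ and obeys the same bounds.}

Take $\gamma<1/(200J)$. However long one waits, at lag $\tau_j$ solution $j$ has $\nu\ge1/(50J)$, and every solution of higher index has $\nu\le4\gamma<1/(50J)$. In this sense there are at least $J$ phases. They all have vanishing magnetization, and they differ in the speed at which the spins decorrelate.

The gates are built from random \emph{tables}. One input, $x$, is the data. The others are controls, and $Y^i$ denotes the block formed by the first $n_i$ of them, where $n_1<\cdots<n_J=k-1$. A table of density $\rho$ on block $i$ is a quenched subset of $\{-1,1\}^{n_i}$ that contains each pattern independently with probability $\rho$. It \emph{fires} at time $u$ if it contains $Y^i(u)$, and is silent otherwise. All tables are independent. There are two kinds of gate.

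With probability $1-Jw$ a gate is a \emph{relay}. It has a table of density $\delta_i$ on each block $i$. It \emph{copies}, that is, outputs $x$, if any of them fires. Otherwise it outputs its own state.

With probability $w$ for each $i=1,\ldots,J$, a gate is a \emph{source} of level $i$. It has a write table of density $\eta_i$ on block $i$, with an independent quenched fair sign attached to each pattern, and a copy table of density $\eta_i$ on block $J$. If the write table fires, the gate \emph{writes}, that is, outputs the attached sign. If only the copy table fires, it copies. Otherwise it outputs its own state.

Copies and writes are called actions. An action at time $u$ determines $S(u+1)$ up to the noise.

The idea behind this choice is as follows. Relays form long chains that end in sources, and a source of level $i$ emits pulses when its controls change. If spins flip at a rate of order $\eta_i$, these pulses outlast the interval between two copies by a relay. They are then reproduced along the chains, which sustains the flip rate. If spins flip much more slowly, the relays copy so rarely that they miss the pulses, and level $i$ has almost no effect.

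To make this precise we set
\begin{equation}
a=\frac1{50J},\qquad U=100J,\qquad w=\frac1{JLU},\qquad V=\frac{20}{w},
\end{equation}
where the integer $L$ is so large that $\kappa=3/(\rme^{aL}-1)\le w/4$. For a large multiple $\Lambda$ of $1/w$ let
\begin{equation}
\eps_i=\Lambda^{-3^i},\qquad \tau_i=\frac1{\eta_i}=\eps_J^{-4i},\qquad
\delta_i=\frac{\eta_i}{\eps_i^2},\qquad n_i=L\tau_i,\qquad m_i=1-2\eps_i,
\end{equation}
and $p_0=\eta_J^2$. Below, $o(\cdot)$ refers to $\Lambda\to\infty$ with $J$ and $L$ fixed, uniformly in all times and in $p\le p_0$.

The magnetization is easily bounded. Given the kind of gate, its tables (without the signs) and its controls, the mean of $S(t)$ depends only on the last action before $t$. It is $\theta^{t-u}m(u)$ after a copy at time $u$, zero after a write, and $\theta^tm(0)$ if there was no action. By induction, $m(t)$ lies between $0$ and $\theta^tm(0)$.

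Now fix $j$, start from $m_j$, and drop the index $j$ from $\eps_j,\eta_j,\delta_j,\tau_j$. We use three integer time scales,
\begin{equation}
H=w/\delta,\qquad Q=\Lambda/\delta,\qquad R=\eps\tau=1/(\eps\delta),
\end{equation}
for which $H\ll Q\ll R\ll\tau$. The definitions give $p\tau=o(1)$ and $\Lambda\delta_i=o(1)$ for all $i$, as well as
\begin{equation}
\begin{aligned}
&\eta_i+1/(\eta_iH)=o(\eps),\qquad \Lambda\delta_in_i\eps=o(1)&&\text{for }i<j,\\
&\delta_iQ=o(1)&&\text{for }i>j.
\end{aligned}
\label{scales}
\end{equation}
We call sources of level $i<j$ \emph{fast}, and the others \emph{slow}. Put $\phi(\ell)=a\min\{\eta\ell,1\}$ and $g(t)=\Pr[S(t)=-1]$. We will prove that
\begin{align}
\nu(s,t)&\le V\eps+3\eta(t-s),\label{up}\\
\textstyle\sum_{t\in I}\nu(t-1,t)&\le U\eps\quad\text{for any set $I$ of at most $H$ consecutive times},\label{flips}\\
\nu(s,t)&\ge\phi(t-s),\label{low}\\
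g(t)&\ge\phi(t+R).\label{lowg}
\end{align}
For large $\Lambda$, (\ref{up}) and (\ref{low}) imply (\ref{main}), and $\tau_j/\tau_{j+1}=\eps_J^4\le\gamma$.

The proof is by induction on the latest time $T$ involved. For $T=0$ there is only (\ref{lowg}), which reads $\eps\ge a\eps$. The output of (\ref{single}) up to time $T$ uses the inputs only up to time $T-1$. We may therefore assume all four bounds for the inputs. We estimate the output for each kind of gate and then average.

We need two facts about tables. First, for $i\ge j$ the independence of the controls and (\ref{low}) give
\[
\Pr[Y^i(u)=Y^i(v)]=(1-\nu(u,v))^{n_i}\le\rme^{-aL\min\{|u-v|,\tau\}}.
\]
Hence, for any set $F$ of at most $\tau^2$ times other than $u$,
\begin{equation}
\sum_{v\in F}\Pr[Y^i(u)=Y^i(v)]\le\frac2{\rme^{aL}-1}+\tau^2\rme^{-aL\tau}\le\kappa.
\label{collide}
\end{equation}
In $\ell\le\tau^2$ consecutive steps, the number of firings of a table of density $\rho$ on such a block has mean $\rho\ell$ and variance at most $(1+\kappa)\rho\ell$. By Chebyshev's inequality,
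\begin{equation}
\Pr[\text{the table is silent in all $\ell$ steps}]\le2/(\rho\ell)\qquad(i\ge j).
\label{silent}
\end{equation}

Second, in a window of at most $H$ steps, call a firing an \emph{onset} if it occurs at the first step or if the pattern has just changed. A table that fires in the window has an onset there. By (\ref{flips}), a table of density $\rho$ on any block $i$ has
\begin{equation}
\langle\text{number of onsets}\rangle\le\rho\min\{H,\,1+n_iU\eps\}.
\label{onsets}
\end{equation}

For the upper bounds, let $\sigma(t)$ be the time of the last action before $t$, with $\sigma(t)=0$ if there is none. Call $t$ \emph{regular} if $t-\sigma(t)\le R$ and this last action, if any, is a copy. Regularity depends only on the controls and the tables, which are independent of $x$, $S(0)$ and the noise. Conditionally on the controls and the tables, a regular time has
\begin{equation}
\Pr[S(t)\ne x(\sigma(t))]\le pR+2\eps\le3\eps,\qquad
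\Pr[S(t)\ne x(t)]\le(V+6)\eps.
\label{track}
\end{equation}
The term $2\eps$ bounds $\Pr[S(0)\ne x(0)]$ in the case of no action. The second inequality, needed only for $t<T$, follows from the first and (\ref{up}).

For a relay, an irregular time $t$ requires $t>R$ and silence of the table on block $j$ during $[t-R,t)$. For a fast source it requires a write in $[t-H,t)$, or else $t\ge H$ and silence of the copy table during that interval. By (\ref{scales}), (\ref{silent}) and (\ref{onsets}),
\begin{equation}
\Pr[t\text{ is irregular}]\le
\begin{cases}2\eps&\text{for a relay},\\ LU\eps+o(\eps)&\text{for a fast source}.\end{cases}
\label{irregular}
\end{equation}

To prove (\ref{up}), note that a slow source changes its state with probability at most $2\eta+p\le3\eta$ per step, so it has $\nu(s,t)\le3\eta(t-s)$. For the other gates, whose total weight is at most $1-w$, suppose that $s$ and $t$ are regular. Then $0\le\sigma(t)-\sigma(s)\le t-s+R$. By (\ref{track}) and by (\ref{up}) for $x$, the conditional probability that $S(s)\ne S(t)$ is at most $(V+9)\eps+3\eta(t-s)$. Adding the irregular cases and averaging gives
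\[
\nu(s,t)\le3\eta(t-s)+\big[(1-w)V+9+4+2JwLU+o(1)\big]\eps.
\]
Since $wV=20$ and $JwLU=1$, the bracket is less than $V$.

To prove (\ref{flips}), we count the changes from $S(u)$ to $S(u+1)$ for $u$ in a window $[u_0,u_1]$ of at most $H$ steps. The noise contributes at most $pH=o(\eps)$ to the mean count, and a slow source has a mean count of at most $3\eta H=o(\eps)$.

Any other change of a relay requires a copy at $u$ with $x(u)\ne S(u)$. If the relay also copied at $u-1$, then $x$ flipped or the noise acted at time $u$. Such changes contribute at most $(\sum_i\delta_i)(U\eps+pH)=o(\eps)$. Otherwise $u$ is an onset of one of its tables. By (\ref{scales}) and (\ref{onsets}) the mean number of onsets is at most $w+o(1)$, so by (\ref{track}) the regular ones contribute at most $(w+o(1))(V+6)\eps$. At most one copy in the window occurs at an irregular time. It requires $u_1>R$ and silence on $[u_1-R,u_0)$, an interval of at least $R/2$ steps, so by (\ref{silent}) its probability is at most $4\eps$. The mean count for a relay is therefore at most $25\eps$.

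For a fast source, split each step into the action, the noise and the update of $x$. Call an action effective if it changes the state. An effective copy removes a disagreement between the state and $x$. A disagreement can be created only by an effective write, an error or a flip of $x$. The number of changes is thus at most
\[
\mathbf 1[S(u_0)\ne x(u_0)]+\#\{\text{flips of }x\}+2\,\#\{\text{effective writes}\}+2\,\#\{\text{errors}\}.
\]
By (\ref{track}) and (\ref{irregular}) the first term has mean at most $(V+6+LU)\eps+o(\eps)$. The second has mean at most $U\eps$. An effective write is an onset or immediately follows an error, so by (\ref{onsets}) the third has mean at most $2LU\eps+o(\eps)$. The mean count is at most $(V+4LU+7)\eps$. Averaging over all gates gives at most
\[
25\eps+Jw(V+4LU+7)\eps+o(\eps)\le(20J+30)\eps\le U\eps,
\]
which proves (\ref{flips}).

For the lower bounds we show that sources of level $j$ exceed (\ref{low}) and (\ref{lowg}) by a factor $2J$, while relays lose almost nothing. Write $\ell=t-s$.

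Consider a source of level $j$, and let $v$ be one of the last $\min\{\ell,\tau/4\}$ times before $t$. Let $F_v$ be the event that the last action before $t$ is a write at $v$, and that the last action before $s$, if any, is not a write with the pattern $Y^j(v)$. A write at $v$ has probability $\eta$, independently of the controls and of the copy table. Given this write, $F_v$ can fail only in three ways. The pattern $Y^j(v)$ may also occur in $[s-\Lambda\tau,s)$ or in $(v,t)$, which has probability at most $\kappa$. The copy table, or another entry of the write table, may fire in $(v,t)$, which has probability at most $2\eta\tau/4=1/2$. Finally, if $s>\Lambda\tau$, the copy table may be silent on $[s-\Lambda\tau,s)$, which has probability at most $2/\Lambda$. Hence $\Pr[F_v]\ge2\eta/5$.

The events $F_v$ are disjoint and do not depend on the attached signs. On $F_v$ the spin $S(t)$ contains a fair sign on which $S(s)$ does not depend. This source therefore has $\nu(s,t)\ge\min\{\eta\ell,1\}/20$. The same events with $s=0$ give $g(t)\ge\min\{\eta t,1\}/20$. It also has $g(t)\ge\eps=\eta R$, because its mean is at most $m(0)$. Combining these bounds gives $21g(t)\ge\min\{\eta(t+R),1\}$. As $2Ja=1/25$,
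\begin{equation}
\nu(s,t)\ge2J\phi(\ell),\qquad g(t)\ge2J\phi(t+R)\qquad\text{for a source of level }j.
\label{gain}
\end{equation}

For a relay, (\ref{silent}) gives $\sigma(t)\ge t-Q$ with probability at least $1-2/\Lambda$. Since $m\ge0$, noise can only increase the probability of the value $-1$. By (\ref{lowg}) for $x$ and the concavity of $\phi$,
\begin{equation}
g(t)\ge(1-2/\Lambda)\,\phi(t+R-Q)\ge(1-o(1))\,\phi(t+R)\qquad\text{for a relay}.
\label{relayg}
\end{equation}

To bound $\nu$ for a relay, we compare it with a gate that copies independently with probability $\delta$ at each step. For $1\le G\le Q$ and $1\le G'\le\min\{\ell,Q\}$, put
\[
u=s-G,\qquad v=t-G',\qquad \pi(G,G')=\delta^2(1-\delta)^{G+G'-2}.
\]
Suppose first that $u\ge0$, and fix controls for which neither $Y^j(u)$ nor $Y^j(v)$ occurs in $(u,s)\cup(v,t)$. With probability at least $\pi(G,G')$, the table on block $j$ fires at $u$ and $v$ and is silent on these two intervals. Any other coincidence of patterns only increases this probability.

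By (\ref{collide}) the condition on the controls fails with probability at most $2\kappa$. The remaining tables are independent of the table on block $j$. They fire in the two intervals with probability $o(1)$, by (\ref{scales}) and by (\ref{onsets}) applied to at most $2\Lambda/w$ windows. So the last copies before $s$ and $t$ are at $u$ and $v$ with probability at least $(1-2\kappa-o(1))\pi(G,G')$. In that case $S(s)$ and $S(t)$ are independently corrupted versions of $x(u)$ and $x(v)$. They differ with probability at least $\min\{\nu(u,v),1/2\}\ge\phi(v-u)$.

The terms with $u<0$ and a given $v$ have total weight at most $\delta(1-\delta)^{s+G'-1}$. Consider the event that there is no copy before $s$ and that the last copy before $t$ is at $v$. By the same argument, its probability is at least $1-2\kappa-o(1)$ times this weight. On it $S(s)$ comes from $S(0)$, which is independent of $x$. The spins then differ with probability at least $(1-m(v))/2\ge\phi(v+R)\ge\phi(v-u)$. All these events are disjoint, so
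\begin{equation}
\nu(s,t)\ge(1-2\kappa-o(1))\sum_{G,G'}\pi(G,G')\,\phi(\ell+G-G')\qquad\text{for a relay}.
\label{relaynu}
\end{equation}

The sum in (\ref{relaynu}) is at least $(1-o(1))\phi(\ell)$. For $\ell\ge R$ this holds because the weights total at least $1-2\rme^{-\Lambda}$ and $\phi(\ell-Q)\ge(1-Q/R)\phi(\ell)$. For $\ell<R$ the function $\phi$ is linear on the range of the sum, and geometric summation gives
\[
\sum_{G\ge1}\ \sum_{G'=1}^{\ell}\pi(G,G')(\ell+G-G')=\ell.
\]
The omitted terms with $G>Q$ total at most $\min\{1,\delta\ell\}(\ell+Q+1/\delta)\rme^{-\Lambda}\le(\Lambda+2)\rme^{-\Lambda}\ell$. Those with $G'>Q$ are present only if $\ell>Q$, and total at most $2\rme^{-\Lambda}\ell$. Both losses are $o(1)\ell$.

We now average (\ref{gain})-(\ref{relaynu}) and discard the other sources. The left sides of (\ref{low}) and (\ref{lowg}) are at least their right sides times
\[
(1-Jw)(1-2\kappa-o(1))+2Jw\ge1+Jw-2\kappa-o(1)>1.
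\]
This completes the induction and the proof of (\ref{main}).

It remains to find the stationary solutions. Let $\mathcal K$ be the set of laws on $\{-1,1\}^{\mathbb Z}$ that are invariant under time shifts and under $S\to-S$, and that satisfy (\ref{up})-(\ref{low}). It is convex and weakly compact, and it contains the symmetric Markov chain with flip probability $\eta/2$. The noise is equivalent to replacing the output by a fair sign with probability $2p$. For $p>0$ the output of (\ref{single}) is therefore well defined for inputs on $\mathbb Z$, and its law is a continuous function of the input law.

This function preserves shift invariance. It also preserves the spin symmetry, because reversing all patterns and attached signs leaves the distribution of gates unchanged. The estimates above show that it preserves (\ref{up})-(\ref{low}). Indeed, the cases involving time zero are now absent, and (\ref{lowg}) was needed only for them. The Schauder-Tychonoff theorem states that a continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point. Applied to $\mathcal K$, it completes the proof of (III).

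The annealed approximation sees none of these phases. When gates and connections are redrawn at every step, a site takes no action with a probability $h$ that does not depend on its inputs. The magnetization still tends to zero, and $\langle S(s)S(s+\ell)\rangle\to(\theta h)^\ell$ as $s\to\infty$ for every initial condition.

The multi-time correlations that appear in the exact solution of~\cite{MS} are thus order parameters in their own right. With one bit of memory per site, a noisy network without reciprocal links can record its initial state in the time scale of its fluctuations, while its mean activity forgets it. Let $p_*$ be the supremum of the noise levels at which hidden order occurs for some $k$ and some distribution of gates. Results (II) and (III) give $0<p_*\le3/8$, whereas the corresponding value for magnetic order is $1/2$. We have not determined $p_*$. Our examples need a very large $k$, and we have not shown that their solutions converge to the stationary ones, nor estimated the lifetime of the phases at finite $N$. Whether hidden order occurs at small connectivity, or for the threshold gates of~\cite{Li}, remains open.

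\begin{thebibliography}{99}

\bibitem{Kauffman} S.~A. Kauffman, J. Theor. Biol. \textbf{22}, 437 (1969).

\bibitem{Derrida} B. Derrida and Y. Pomeau, Europhys. Lett. \textbf{1}, 45 (1986).

\bibitem{MS} A. Mozeika and D. Saad, \emph{Dynamics of Boolean networks - an exact solution}, arXiv:1101.3681 (2011).

\bibitem{MSlong} A. Mozeika and D. Saad, \emph{Phase transitions and memory effects in the dynamics of Boolean networks}, arXiv:1106.4948 (2011).

\bibitem{Li} F. Li, T. Long, Y. Lu, Q. Ouyang, and C. Tang, Proc. Natl. Acad. Sci. U.S.A. \textbf{101}, 4781 (2004).

\bibitem{RTN} A. Szejka, T. Mihaljev, and B. Drossel, New J. Phys. \textbf{10}, 063009 (2008).

\bibitem{Hurry} C.~J. Hurry, A. Mozeika, and A. Annibale, \emph{Dynamics of sparse Boolean networks with multi-node and self-interactions}, arXiv:2206.05228 (2022).

\bibitem{Metz} F.~L. Metz and I. P\'erez Castillo, \emph{Dynamical cavity method for continuous-time complex systems on sparse random graphs}, arXiv:2606.08689 (2026).

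\bibitem{Kusmierz} \L. Ku\'smierz, S. Ogawa, and T. Toyoizumi, Phys. Rev. Lett. \textbf{125}, 028101 (2020).

\bibitem{Pazo} D. Paz\'o, Phys. Rev. E \textbf{110}, 014201 (2024).

\bibitem{ES} W.~S. Evans and L.~J. Schulman, IEEE Trans. Inf. Theory \textbf{45}, 2367 (1999).

\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), chap.~8.

\bibitem{Wits} H.~S. Witsenhausen, SIAM J. Appl. Math. \textbf{28}, 100 (1975).

\bibitem{Mossel} E. Mossel, Geom. Funct. Anal. \textbf{19}, 1713 (2010).

\end{thebibliography}

\end{document}
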